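# Deep Kernel Survival Analysis End to End: Dimension-Free Fast Rates for Leave-One-Out Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep kernel survival models predict with a Kaplan–Meier estimator whose weights come from a learned kernel. The kernel is trained with a leave-one-out loss on the same points that are later used for prediction, whereas existing theory takes it as given and independent of those points. We analyze the training itself. For any class of nonnegative kernels described by $V$ bits, a minimizer of the slightly smoothed leave-one-out likelihood loss has excess risk at most $1+\varepsilon$ times that of the best kernel in the class, plus $\widetilde{\mathcal O}(V/(\varepsilon n))$. We assume a finite time grid, conditionally independent censoring, and a lower bound on the conditional probability of being observed alive at the horizon. The remainder does not depend on the feature distribution, embedding dimension or bandwidth, and it is logarithmic in the number of time steps. In continuous time, the same inequality holds for a leave-one-out Brier loss. With bounded densities and compositional smoothness, minimizing this loss over suitable ReLU embeddings gives survival curves that are minimax optimal up to log factors. Optimization error enters our bounds additively, and we do not control it. Our main tool is a Bernstein inequality for leave-one-out averages of analytic functionals of kernel-weighted empirical distributions.

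## 1 Introduction

A kernel survival model predicts a patient's survival curve from the outcomes of similar patients. Deep kernel survival analysis (Chen, 2020) learns the notion of similarity by predicting each training point from the others and tuning a neural net to make these predictions accurate. Survival kernets (Chen, 2024) scale this approach by compressing the training set into clusters.

The accuracy guarantee of Chen (2024) starts after the kernel has been learned. It requires an embedding trained on separate data, assumes that this embedding is well behaved, and concerns survival given the embedding rather than given the raw features. It therefore cannot say whether training finds a good kernel. Chen raises both sample splitting and the quality of the learned kernel as open problems.

We show that the leave-one-out loss measures the risk of every kernel in a class almost as well as a fresh validation set of size $n$ would. Under conditionally independent censoring and a positivity condition, the resulting guarantee is:

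- **end to end** (the same points train the kernel and form the prediction, and error is measured against the truth given the raw features);
- **fast** (learning a kernel from a class of complexity $V$ costs $\widetilde{\mathcal O}(V/n)$, which is optimal up to log factors in the worst case);
- **free of geometry** (kernels may be asymmetric, discontinuous and arbitrarily peaked, on any feature space).

Table 1 compares this with earlier guarantees.

| Work | What is learned | Training criterion | Censoring |
|---|---|---|---|
| Härdle and Marron (1985) | a bandwidth | leave-one-out | no |
| Conn and Li (2019) | a bandwidth matrix | $K$-fold | no |
| Chen (2024) | kernel taken as given | any, on separate data | yes |
| This paper | any nonnegative kernel from a class | leave-one-out | yes |

*Table 1: Guarantees for kernel predictors with a data-driven kernel.*

The obstacle is that every point serves both as a query and as a neighbor, so the terms of the loss are dependent. A union bound over a rich class needs exponential tails, and a fast rate needs deviations that shrink with the excess risk. For nearest neighbor rules, Rogers and Wagner (1978) give dimension-free second moment bounds. The exponential bounds of Devroye and Wagner (1979) and Celisse and Mary-Huard (2018) involve a constant that is exponential in the dimension. Uniform stability gives exponential tails (Bousquet et al., 2020; Nguyen-Cung and Nguyen, 2026) and fast rates (Klochkov and Zhivotovskiy, 2021). However, a learned kernel need not be uniformly stable, since one training point can carry nearly all the weight of every prediction.

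Our main technical result, Theorem 7, gives both properties without a dimension-dependent constant. It applies to losses that depend analytically on kernel-weighted sums over the training set. Besides the Kaplan–Meier likelihood, these include the squared loss of learned kernel regression (Weinberger and Tesauro, 2007) and of multi-head attention over the training set with an analytic readout.

## 2 Background

**Model.** We observe $n\ge3$ i.i.d. copies $Z_i=(X_i,O_i)$ of $Z=(X,O)\in\mathcal Z$. The feature vector $X$ lies in an arbitrary measurable space $\mathcal X$, and all functions below are measurable. The outcome is $O=(Y,D)$, where $Y=\min\{T,C\}$ and $D=\mathbb 1\{T\le C\}$. The survival time $T$ and censoring time $C$ are independent given $X$. We use one of two settings.

**Assumption $\mathbf A^{\rm grid}$.** *We have $T\in\{1,\dots,m+1\}$ and $C\in\{1,\dots,m\}$, where $T=m+1$ means survival past the horizon. For all $x$, $\mathbb P(O=(m,0)\mid X=x)\ge\theta>0$.*

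**Assumption $\mathbf A^{\rm cont}$.** *For all $x$, given $X=x$, the times $T,C\ge0$ have continuous distributions, $Y$ has density at most $c_0$ on $[0,1]$, and $\mathbb P(Y>1\mid X=x)\ge\theta>0$.*

**Prediction task.** We estimate $S(t|x)=\mathbb P(T>t\mid X=x)$. In the two settings respectively, the error of an estimate $\widehat S$ is
$$\mathcal E=\mathbb E_X\max_{\ell\le m}\big(\widehat S(\ell|X)-S(\ell|X)\big)^2,\qquad \mathcal E=\mathbb E_X\int_0^1\big(\widehat S(t|X)-S(t|X)\big)^2dt .$$
Here $\mathbb E_X$ and $\mathbb E_Z$ average over a test point with the training data held fixed.

**Kernel estimators.** A kernel is any function $\mathbb K:\mathcal X^2\to[0,\infty)$. It defines weights $w_j(x)=\mathbb K(x,X_j)/\sum_l\mathbb K(x,X_l)$, with $0/0=0$. Deep kernel models use $\mathbb K(x,x')=\exp(-\|\phi(x)-\phi(x')\|^2)$ for a neural net $\phi$.

A survival kernet replaces $\phi(x')$ by its nearest exemplar and truncates the kernel at a threshold distance. This is again a kernel, with the exemplars as extra parameters. Leaving out a point then removes it from its cluster's counts and keeps the exemplars.

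**Likelihood loss.** On the grid, let $\mathsf U$ be uniform on the $2m$ outcomes, put $\gamma=1/n$, and set
$$\widehat\nu_x=(1-\gamma)\sum_jw_j(x)\delta_{O_j}+\gamma\mathsf U,\qquad \widehat h_{\mathbb K}(\ell|x)=\frac{\widehat\nu_x\{(\ell,1)\}}{\widehat\nu_x\{Y\ge\ell\}} .$$
If all weights vanish, we take $\widehat\nu_x=\mathsf U$. The predicted curve is $\widehat S(\ell|x)=\prod_{k\le\ell}(1-\widehat h_{\mathbb K}(k|x))$. This is the conditional Kaplan–Meier estimator (Beran, 1981), smoothed to keep the likelihood positive. The loss of a hazard function $h$ is
$$\lambda(h;Z)=-\sum_{\ell\le Y-D}\log\big(1-h(\ell|X)\big)-D\log h(Y|X).$$
Let $h^*$ be the true hazard, and let a superscript $-i$ mean that $Z_i$ is left out. The training loss and excess risk are
$$L_{\rm NLL}(\mathbb K)=\frac1n\sum_i\lambda(\widehat h^{-i}_{\mathbb K};Z_i),\qquad \mathcal R_{\rm NLL}(h)=\mathbb E_Z[\lambda(h;Z)-\lambda(h^*;Z)].$$
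We write $\mathcal R_{\rm NLL}(\mathbb K)$ for $\mathcal R_{\rm NLL}(\widehat h_{\mathbb K})$. Apart from the smoothing, $L_{\rm NLL}$ is the loss of Chen (2020).

**Brier loss.** In continuous time, $\widehat S$ is the unsmoothed Kaplan–Meier estimator with weights $w_j(x)$. Its leave-one-out likelihood vanishes, because no two deaths coincide. Following Munch and Gerds (2024), we instead score the distribution of the observed outcome. Let $\psi(O)\in L^2([0,1];\mathbb R^2)$ be the function $t\mapsto\mathbb 1\{Y\le t\}(1-D,D)$, so that $\|\psi(O)\|\le1$. Put $F(x)=\mathbb E[\psi(O)\mid X=x]$ and $\widehat F_{\mathbb K}(x)=\sum_jw_j(x)\psi(O_j)$, and define
$$L_{\rm Brier}(\mathbb K)=\frac1n\sum_i\|\psi(O_i)-\widehat F^{-i}_{\mathbb K}(X_i)\|^2,\qquad \mathcal R_{\rm Brier}(\mathbb K)=\mathbb E_X\|\widehat F_{\mathbb K}(X)-F(X)\|^2 .$$

## 3 Learning the Kernel with an Accuracy Guarantee

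All proofs are in Appendix A. We write $\lesssim$ for inequality up to a constant, and $\widetilde{\mathcal O}$ also hides powers of $\log(mn)$, with $m=1$ in continuous time.

### 3.1 The Kernel Class

Fix a class $\mathcal K$ of kernels before seeing the data. A *net* for $\mathcal K$ is a finite set of kernels such that each $\mathbb K\in\mathcal K$ satisfies $e^{-1/n}\mathbb K_0\le\mathbb K\le e^{1/n}\mathbb K_0$ for some member $\mathbb K_0$. Let $V$ be the logarithm of the size of a smallest net. If a kernel's parameters, including any exemplars, fit in $k$ bits, then $V\le k$ whatever the architecture.

A training algorithm may return any $\widehat{\mathbb K}\in\mathcal K$, chosen using all the data. For a loss $L$, its optimization error is $\mathrm{opt}=L(\widehat{\mathbb K})-\inf_{\mathbb K\in\mathcal K}L(\mathbb K)$.

### 3.2 An Oracle Inequality

**Theorem 1.** *Consider either of the following cases.*

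1. *Assumption $\mathbf A^{\rm grid}$ holds, $(L,\mathcal R)=(L_{\rm NLL},\mathcal R_{\rm NLL})$, and $B=\log(2mn)$.*
2. *The distribution is arbitrary, $(L,\mathcal R)=(L_{\rm Brier},\mathcal R_{\rm Brier})$, and $B=4$.*

*For $\delta\in(0,1)$, let*
$$\Delta=c\,B\,(\log n)^5\,\frac{V+\log(n/\delta)}{n},$$
*where $c$ depends only on $\theta$ in case 1 and is universal in case 2. There is a random variable $L_0$, the same for all kernels, such that with probability at least $1-\delta$, for all $\mathbb K\in\mathcal K$ and $\varepsilon\in(0,1]$,*
$$|L(\mathbb K)-L_0-\mathcal R(\mathbb K)|\le\varepsilon\,\mathcal R(\mathbb K)+\Delta/\varepsilon. \tag{3.1}$$
*On this event, every $\widehat{\mathbb K}\in\mathcal K$ satisfies*
$$\mathcal R(\widehat{\mathbb K})\le(1+\varepsilon)\Big(\inf_{\mathbb K\in\mathcal K}\mathcal R(\mathbb K)+\mathrm{opt}\Big)+9\Delta/\varepsilon. \tag{3.2}$$

The benchmark in (3.2) is the best kernel for the sample actually drawn, with all $n$ points used for prediction. Inequality (3.1) does not require the optimizer to succeed, and it holds along the whole training path. Case 1 is more than $m$ separate regression bounds, which would multiply $\Delta$ by $m$.

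Both risks control the survival curve.

**Claim 2.** *For every kernel, $\mathcal E\le\mathcal R_{\rm NLL}/(2\theta)$ under $\mathbf A^{\rm grid}$. Under $\mathbf A^{\rm cont}$, almost surely $\mathcal E\lesssim\mathcal R_{\rm Brier}$ for every kernel, with a constant depending only on $\theta$ and $c_0$.*

### 3.3 Rates of Convergence

For explicit rates, it suffices that a good embedding exists. We assume nothing about the one that is learned.

On the grid, let $\mathrm{dist}(x,x')$ be the Hellinger distance between the laws of $T$ given $x$ and given $x'$. In continuous time, let $\mathrm{dist}(x,x')=\|F(x)-F(x')\|$.

**Assumption $\mathbf A^{\rm embed}$.** *There are $\phi^*:\mathcal X\to\mathbb R^d$, $\alpha\in(0,1]$ and $d'>0$ such that:*

*(a) for each $b\in(0,1]$, the range of $\phi^*$ is covered by at most $c_0b^{-d'}$ sets of diameter $b$;*

*(b) $\mathrm{dist}(x,x')\le c_0\|\phi^*(x)-\phi^*(x')\|^\alpha$ for all $x,x'$.*

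On the grid, this imposes no smoothness on censoring. In continuous time, (b) holds when the conditional densities of $T$ and $C$ given $x$ are Hölder functions of $\phi^*(x)$.

Call a kernel *$b$-local* if, for a fixed constant $c_1$,

- it is at most $1$;
- it is at least $1/c_1$ when $\|\phi^*(x)-\phi^*(x')\|\le b$;
- it is at most $n^{-2}$ when $\|\phi^*(x)-\phi^*(x')\|\ge c_1b\sqrt{\log n}$.

If $\sup_x\|\phi(x)-\phi^*(x)\|\le b$, then $\exp(-\|\phi(x)-\phi(x')\|^2/b^2)$ is $b$-local by the triangle inequality. So is its kernet version, provided that every embedding vector is within $\mathcal O(b)$ of an exemplar and the threshold is a large enough multiple of $b$.

**Theorem 3.** *Suppose that $\mathbf A^{\rm embed}$ holds and that $\mathcal K$ contains a $b$-local kernel for some $b\in(0,1]$. Under $\mathbf A^{\rm grid}$ with the likelihood loss,*
$$\mathbb E\,\mathcal E(\widehat{\mathbb K})\le\widetilde{\mathcal O}\Big(\frac{m\,b^{-d'}}n+b^{2\alpha}+\frac Vn\Big)+\mathcal O(\mathbb E\,\mathrm{opt}).$$
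*Under $\mathbf A^{\rm cont}$ with the Brier loss, the same bound holds with $m$ replaced by $1$. The constants depend only on $\theta,c_0,c_1$.*

For $b=n^{-1/(2\alpha+d')}$, the first two terms in continuous time give the rate $n^{-2\alpha/(2\alpha+d')}$, which Chen (2024) obtains for a given embedding. Not knowing the embedding or the bandwidth adds $V/n$.

**Corollary 4.** *Let $\mathcal X=[0,1]^p$ and assume $\mathbf A^{\rm cont}$. Suppose that $\mathbf A^{\rm embed}$ holds with $\phi^*:\mathcal X\to[0,1]^{d'}$, and that each coordinate of $\phi^*$ depends on at most $p^*$ features and has $s$-Hölder norm at most $c_0$. Treat these parameters as fixed, and put $\bar d=\max\{d',p^*/s\}$. There is a class of Gaussian kernels on ReLU embeddings, depending only on these parameters and $n$, for which training with the Brier loss gives*
$$\mathbb E\,\mathcal E(\widehat{\mathbb K})\le\widetilde{\mathcal O}\big(n^{-2\alpha/(2\alpha+\bar d)}\big)+\mathcal O(\mathbb E\,\mathrm{opt}).$$
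*If $p\ge\max\{d',p^*\}$, $\theta\le1/2$ and $c_0$ is large enough, then every estimator has worst-case expected error $\gtrsim n^{-2\alpha/(2\alpha+\bar d)}$ over this model.*

The term $V/n$ in Theorem 1 is also unavoidable.

**Claim 5.** *For each $1\le k\le n$, there are a kernel class with $V\le k$ and a family of distributions satisfying $\mathbf A^{\rm grid}$, with $m=1$ and $\theta=1/4$, with two properties. Each distribution has $\mathbb E\inf_{\mathbb K}\mathcal R_{\rm NLL}(\mathbb K)\lesssim(\log n)/n$. Every hazard estimator has expected excess risk $\gtrsim k/n$ under one of them.*

## 4 A Bernstein Inequality for Leave-One-Out Averages

A *score* is a real function $g(z;\mu)$ of a query $z\in\mathcal Z$ and a training set, written as a finite counting measure $\mu$ on $\mathcal Z$. We ask that $g$ respond analytically to added points whose weight is small relative to the weight already present.

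**Definition 6.** *Let $H\ge1$ and $r,\theta\in(0,1]$. A score is $(H,r,\theta)$-regular if there are heads $A_1,\dots,A_H:\mathcal Z^2\to[0,\infty)$ and anchor sets $E_1,\dots,E_H\subseteq\mathcal Z$ with the following properties.*

*(a) For each $\kappa$, either $E_\kappa=\mathcal Z$, or $A_\kappa$ depends only on the two feature vectors and $\mathbb P(Z\in E_\kappa\mid X)\ge\theta$.*

*(b) Given any $z,\mu$ and $z_1,\dots,z_k$, put*
$$a_j=\max_\kappa\frac{A_\kappa(z,z_j)}{\int_{E_\kappa}A_\kappa(z,z')\,\mu(dz')}\qquad(0/0=0).$$
*If all $a_j$ are finite, there is a holomorphic function $G$ on $\Omega=\{u\in\mathbb C^k:\sum_ja_j|u_j|<r\}$ such that $|G-G(0)|\le1$ and $G(u)=g(z;\mu+\sum_ju_j\delta_{z_j})$ for $u\in\Omega\cap\{0,1\}^k$.*

For the Kaplan–Meier likelihood, the anchors are the patients observed alive at the horizon, who belong to every risk set.

**Theorem 7.** *Let $g$ be $(H,r,\theta)$-regular, with $|g|\le B$ for some $B\ge1$. Put $\mu_n=\sum_i\delta_{Z_i}$ and*
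$$\widehat g=\frac1n\sum_ig(Z_i;\mu_n-\delta_{Z_i}),\qquad \bar g=\mathbb E_Z\,g(Z;\mu_n),\qquad v=\mathbb E_Z\,g(Z;\mu_n)^2 .$$
*Let $\delta\in(0,1)$ and $\Gamma=(\log n)^5\log(n/\delta)$. With probability at least $1-\delta$,*
$$|\widehat g-\bar g|\le c\Big(\sqrt{\frac{v\,\Gamma}n}+\frac{B\,\Gamma}n\Big),$$
*where $c$ depends only on $H,r,\theta$.*

Up to log factors, this is the bound that Bernstein's inequality gives for an independent validation set.

**Stability alone is not enough.** Let $X$ be uniform on $\lfloor\sqrt n\rfloor$ values, and let $O$ be an independent fair sign. Write $n(x)$ for the number of training points with feature $x$, and set
$$g((x,o);\mu)=\frac{o}{1+n(x)}\prod_{j:X_j=x}O_j .$$
The changes in $g$ caused by deleting single training points sum to at most $2$. Here $\bar g=0$, and $v\lesssim1/n$ with high probability. Yet $n\widehat g$ is a sum of about $\sqrt n$ independent signs, so it has order $n^{1/4}$. The conclusion of Theorem 7 thus fails by a polynomial factor.

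**High-level proof overview.** We draw $2n$ points and select the training set with random signs $\sigma_i$. The gap between leave-one-out loss and test loss becomes $\sum_i\sigma_ig_i$, where $g_i$ depends on all the signs except $\sigma_i$. We bound this sum in three steps.

1. *Set aside a few points.* A query's closest neighbors may all be unselected, or may not be anchors. After a small set is removed, every long list of closest neighbors contains many selected anchors. The greedy construction resembles the density-restoring partitions of Göös et al. (2017).
2. *Split the rest into blocks.* The relative weight of a distant neighbor is now bounded by its reciprocal rank, up to a constant. These reciprocals sum to $\mathcal O(\log n)$ for any kernel. We form $\mathcal O(\log^3n)$ blocks in which each point both receives and exerts little influence. This step, a form of matrix paving (Bourgain and Tzafriri, 1987; Berman et al., 1988), replaces geometric assumptions.
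3. *Decouple and extrapolate.* Within a block, the sum is easy to bound once a random fraction $q$ of the signs is averaged out. Analyticity makes the result nearly a low-degree polynomial in $q$, which lets us extrapolate to $q=0$. Polynomial inequalities in a noise parameter are used similarly by Eskenazis and Ivanisvili (2020).

## 5 Discussion

**Optimization.** We do not show that gradient descent makes $\mathrm{opt}$ small. Minibatch training and the ranking loss of Chen (2024) change the objective. Theorem 1 still applies to the kernels they return, with $\mathrm{opt}$ measured in the full leave-one-out loss. Summary fine-tuning produces predictors outside our class and is not covered.

**Large networks.** The bounds are uninformative when $V$ exceeds $n$. By Claim 5, an improvement must use more about the class or the algorithm than $V$.

**Time steps and log factors.** On the grid, the variance term of Theorem 3 contains a factor $m$, because the likelihood measures the error of the whole hazard function. The Brier loss avoids this factor, but our rate for it needs smooth censoring. We have not optimized the power of $\log n$ in Theorem 7, and we do not know whether any such factor is needed.

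## Appendix A. Proofs

### A.1 Three Lemmas

In Sections A.1 and A.2, $N\ge3$ and $\Lambda=\log N$. For a vector $\xi$ and a set $W$, we write $\xi(W)=\sum_{l\in W}\xi_l$.

**Lemma 8 (Setting points aside).** *Let $\mathcal F$ be a fixed family of at most $N^2$ subsets of $\{1,\dots,N\}$. Let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables with means at least $\theta/2$, and let $t>0$. With probability at least $1-e^{-t}$, some union $U$ of at most $t/\Lambda$ members of $\mathcal F$ satisfies $|U|\le8t/\theta$ and*
$$\xi(\Pi)\ge\theta|\Pi\setminus U|/8-4\Lambda\qquad\text{for all }\Pi\in\mathcal F. \tag{A.1}$$

*Proof.* For a fixed set $W$, we have $\mathbb Ee^{-\xi(W)}\le e^{-\theta|W|/4}$. There are at most $N^{2k}$ unions of $k$ members, and $\sum_{k\ge1}N^{-k}\le1$. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$, every union $W$ of $k$ members satisfies, for every $k$,
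$$\theta|W|/4\le\xi(W)+t+3k\Lambda .$$
Start from $U=\emptyset$. While some $\Pi\in\mathcal F$ has $\theta|\Pi\setminus U|/8>\xi(\Pi\setminus U)+4\Lambda$, add $\Pi$ to $U$. After $k$ steps, summing these inequalities gives $\theta|U|/8\ge\xi(U)+4k\Lambda$. Together with the display, this yields $\theta|U|/8+k\Lambda\le t$. When the procedure stops, (A.1) holds. ∎

**Lemma 9 (Blocks).** *Let $M$ be a nonnegative square matrix of size at most $N$, with zero diagonal and row sums at most $\Sigma$. For $0<\eta\le\Sigma$, its indices can be partitioned into at most $1+8\Sigma\Lambda/\eta$ blocks such that the submatrix on each block has all row and column sums at most $\eta$.*

*Proof.* Let $W$ be the set of indices not yet assigned. Keep each independently with probability $\pi=\eta/(4\Sigma)$. The entries of the kept submatrix have expected total at most $\pi^2\Sigma|W|$.

Discard each kept index whose row or column sum in this submatrix exceeds $\eta$. The expected number discarded is at most $2\pi^2\Sigma|W|/\eta=\pi|W|/2$. Hence some valid block has at least $\pi|W|/2$ elements. Remove it and repeat. After $k$ rounds, at most $Ne^{-k\pi/2}$ indices remain. ∎

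**Lemma 10 (One block).** *Let $|I|\le N$, and let $(a_{ij})_{i,j\in I}$ be nonnegative, with zero diagonal and with row and column sums at most $r/8$. For each $i$, let $G_i$ be holomorphic on $\{u\in\mathbb C^{I\setminus\{i\}}:\sum_ja_{ij}|u_j|<r\}$ and real on binary vectors, with $|G_i-G_i(0)|\le1$.*

*Let $s$ be uniform on $\{0,1\}^I$, and put $\sigma_i=2s_i-1$ and $g_i=G_i(s_{I\setminus\{i\}})$. For $t\ge1$, with probability at least $1-e^{-t}$,*
$$\Big|\sum_{i\in I}\sigma_ig_i\Big|\lesssim\Lambda\sqrt t\,\|g_I\|+\Lambda^2t,$$
*where $\|g_J\|^2=\sum_{i\in J}g_i^2$ and the constant is universal.*

*Proof.* **Derivative bounds.** Put $\beta_{ij}=2a_{ij}/r$. The matrix $\beta$ has row and column sums at most $1/4$, so its operator norm is at most $1/4$.

Fix $u\in[0,1]^{I\setminus\{i\}}$ and a set $W$ of $k\ge1$ coordinates. Moving each $u_j$, $j\in W$, by at most $r/(2ka_{ij})$ keeps $u$ in the domain of $G_i$. If $a_{ij}=0$, any radius is allowed. Cauchy's estimate bounds the mixed derivative:
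$$|\partial_WG_i(u)|\le k^k\prod_{j\in W}\beta_{ij}. \tag{A.2}$$
For $k=1$, this gives $|g_i(s)-g_i(s')|\le\sum_j\beta_{ij}\mathbb 1\{s_j\ne s'_j\}$.

**Concentration of norms.** We use the following form of Talagrand's inequality (Talagrand, 1995; Ledoux, 2001, Corollary 4.7). Let $f$ be a function of independent coordinates. Suppose that for each $s$ there is a nonnegative vector $\zeta(s)$ of Euclidean norm at most $1$ such that $f(s)-f(s')\le\sum_j\zeta_j(s)\mathbb 1\{s_j\ne s_j'\}$ for all $s'$. Then $f$ differs from its median by more than $x$ with probability at most $4e^{-x^2/4}$.

For $J\subseteq I$, this applies to $f=\|g_J\|$ with $\zeta_j=\sum_{i\in J}\beta_{ij}|g_i|/\|g_J\|$, and with $\zeta=0$ if $g_J=0$. Writing $R_J=(\mathbb E\|g_J\|^2)^{1/2}$, we get, for $p\ge2$,
$$\big\|\,\|g_J\|-R_J\big\|_{L^p}\le c\sqrt p. \tag{A.3}$$

**Decoupling.** Let $\widetilde g_i$ be the multilinear polynomial that agrees with $g_i$ on binary vectors. For $q\in[0,1]$, define
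$$\Phi(q)=\sum_i\sigma_i\,\widetilde g_i\big((1-q)s+\tfrac q2\mathbf 1\big).$$
We must bound $\Phi(0)$. Let $J$ contain each index independently with probability $q>0$. Since $\widetilde g_i$ is multilinear and does not involve coordinate $i$,
$$\Phi(q)=\frac1q\,\mathbb E_J\sum_{i\in J}\sigma_i\,\mathbb E[g_i\mid s_{I\setminus J}].$$
Given $J$ and $s_{I\setminus J}$, the inner sum is a sum of independent signs with fixed coefficients. By Khintchine's inequality, Jensen's inequality and (A.3), its $L^p$ norm for fixed $J$ is at most $\sqrt p\,(R_J+c\sqrt p)$. Also $\mathbb E_JR_J\le\sqrt q\,R_I$. Therefore
$$\|\Phi(q)\|_{L^p}\le\sqrt{p/q}\,R_I+cp/q. \tag{A.4}$$

**Extrapolation.** The coefficient of $\prod_{j\in W}u_j$ in $\widetilde g_i$ is the integral of $\partial_WG_i$ over $[0,1]^W$, with the other coordinates set to zero. By (A.2), the absolute values of the coefficients of degree $k\ge1$ sum to at most
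$$\frac{k^k}{k!}\Big(\sum_j\beta_{ij}\Big)^k\le(e/4)^k.$$
Truncating at a suitable degree $k_0\lesssim\Lambda$ thus changes each $\widetilde g_i$ by at most $1/N$ on the unit cube. So $|\Phi(q)-\Psi(q)|\le1$ on $[0,1]$ for a random polynomial $\Psi$ of degree at most $k_0$.

Markov's polynomial inequality states that $\max_{[0,1]}|P'|\le2k_0^2\max_{[0,1]}|P|$ for real polynomials $P$ of degree at most $k_0$. By duality, it also holds for polynomials with coefficients in $L^p$. With $q_0=1/(4k_0^2)$, it gives
$$\max_{[0,1]}\|\Psi\|_{L^p}\le\max_{[q_0,1]}\|\Psi\|_{L^p}+\tfrac12\max_{[0,1]}\|\Psi\|_{L^p}.$$
Combining this with (A.4), we obtain $\|\Phi(0)\|_{L^p}\lesssim\Lambda\sqrt p\,R_I+\Lambda^2p$.

Take $p=t+1$. A random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$. Apply this to $|\Phi(0)|$, and also to (A.3), which gives $R_I\le\|g_I\|+ec\sqrt p$. ∎

### A.2 Proof of Theorem 7

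Constants here depend only on $H,r,\theta$. Let $Z_1,\dots,Z_N$ be i.i.d., and let $s$ be an independent uniform element of $\{0,1\}^N$. Put $\sigma_i=2s_i-1$ and $g_i=g(Z_i;\sum_{j\ne i}s_j\delta_{Z_j})$.

**Proposition 11.** *Let $g$ be regular and $t\ge\Lambda$. With probability at least $1-e^{-t}$,*
$$\Big|\sum_{i=1}^N\sigma_ig_i\Big|\lesssim\Big(\Lambda^5t\sum_{i=1}^Ng_i^2\Big)^{1/2}+\Lambda^5t .$$

*Proof.* **Step 1: the set $U$.** For $i\ne j$, define the list of neighbors
$$\Pi_\kappa(i,j)=\{l\ne i:A_\kappa(Z_i,Z_l)\ge A_\kappa(Z_i,Z_j)\},$$
and let $\xi^\kappa_l=s_l\mathbb 1\{Z_l\in E_\kappa\}$.

We apply Lemma 8 to each head separately. If $E_\kappa=\mathcal Z$, we condition on $Z_{1:N}$, and otherwise on $X_{1:N}$. In both cases, Definition 6(a) makes the lists fixed and the $\xi_l^\kappa$ independent with means at least $\theta/2$.

Let $\mathcal U$ consist of all sets of size at most $8Ht/\theta$ that are unions of at most $Ht/\Lambda$ lists. Inequality (A.1) is preserved when $U$ is enlarged. Hence, with probability at least $1-He^{-t}$, some $U\in\mathcal U$ satisfies (A.1) for all heads. Call such a set *successful*. The family $\mathcal U$ depends only on $Z_{1:N}$, and
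$$|\mathcal U|\le(HN^2+1)^{Ht/\Lambda}\le e^{ct}.$$

**Step 2: the blocks.** Condition on $Z_{1:N}$ and fix $U\in\mathcal U$. For distinct $i,j\notin U$, put
$$\rho_\kappa(i,j)=|\Pi_\kappa(i,j)\setminus U|,\qquad M_{ij}=\sum_\kappa\frac1{\rho_\kappa(i,j)} .$$
For fixed $i$ and $\kappa$, the index outside $U$ with the $k$-th largest weight has $\rho_\kappa\ge k$. So the row sums of $M$ are at most $H(1+\Lambda)\le2H\Lambda$. Lemma 9 with $\eta=r\theta/(128\Lambda)$ partitions the complement of $U$ into $\mathcal O(\Lambda^3)$ blocks, which do not depend on $s$.

For a block $I$, let $\mathcal G_{U,I}$ be the event that
$$\xi^\kappa\big(\Pi_\kappa(i,j)\setminus I\big)\ge\theta\rho_\kappa(i,j)/16\quad\text{for all $\kappa$ and distinct } i,j\in I .$$
This event depends only on the signs outside $I$.

We claim that $\mathcal G_{U,I}$ holds whenever $U$ is successful. Abbreviate $\Pi=\Pi_\kappa(i,j)$ and $\rho=\rho_\kappa(i,j)$. Each $l\in\Pi\cap I$ has $\rho_\kappa(i,l)\le\rho$, so it contributes at least $1/\rho$ to the sum of row $i$ within $I$. As $j\in\Pi\cap I$, we get $1\le|\Pi\cap I|\le\eta\rho$. Now (A.1) gives
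$$\xi^\kappa(\Pi\setminus I)\ge\theta\rho/8-4\Lambda-\eta\rho\ge(\theta/8-5\Lambda\eta)\rho\ge\theta\rho/16 .$$

**Step 3: the sum over a block.** Condition further on the signs outside $I$, and suppose that $\mathcal G_{U,I}$ holds. Let $\mu=\sum_{l\notin I}s_l\delta_{Z_l}$. For distinct $i,j\in I$,
$$\int_{E_\kappa}A_\kappa(Z_i,z')\,\mu(dz')\ge A_\kappa(Z_i,Z_j)\,\theta\rho_\kappa(i,j)/16 .$$
Apply Definition 6(b) with query $Z_i$, training set $\mu$ and added points $(Z_j)_{j\in I\setminus\{i\}}$. The resulting coefficients satisfy $a_{ij}\le16M_{ij}/\theta$, so their row and column sums are at most $16\eta/\theta\le r/8$. The signs in $I$ are still uniform, so Lemma 10 applies.

**Step 4: a union bound.** There are at most $Ne^{ct}$ pairs $(U,I)$, and $t\ge\log N$. Use Lemma 10 with a large constant multiple of $t$. With probability at least $1-e^{-t}$, its conclusion then holds for every pair for which $\mathcal G_{U,I}$ occurs.

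Take a successful $U$, and write $\|g\|^2=\sum_{i\le N}g_i^2$. By Cauchy–Schwarz, the indices in $U$ contribute at most $\sqrt{8Ht/\theta}\,\|g\|$ to the sum. The $\mathcal O(\Lambda^3)$ blocks contribute at most a constant times
$$\sum_I\big(\Lambda\sqrt t\,\|g_I\|+\Lambda^2t\big)\lesssim\Lambda^{5/2}\sqrt t\,\|g\|+\Lambda^5t.$$
The total failure probability is at most $(H+1)e^{-t}$. Replacing $t$ by a constant multiple completes the proof. ∎

**Completing the proof of Theorem 7.** The score $g^2/(3B)$ is also regular, since $|G^2-G(0)^2|\le2B+1\le3B$. Apply Proposition 11 to both $g$ and $g^2/(3B)$, with $N=2n$ and $t=5\log(n/\delta)$.

Condition on $\sum_is_i=n$, which has probability at least $1/(2n+1)$. Both conclusions still hold with probability at least $1-\delta/2$. Under this conditioning, the selected and unselected points form two independent i.i.d. samples of size $n$. We take the selected points as the training set, so that $\sum_{s_i=1}g_i=n\widehat g$.

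Let $Q_1$ and $Q_0$ be the sums of $g_i^2$ over selected and unselected indices. Since $g_i^4\le B^2g_i^2$, the conclusion for $g^2/(3B)$ gives
$$|Q_1-Q_0|\le cB\sqrt{\Gamma(Q_0+Q_1)}+cB\Gamma\le\tfrac12(Q_0+Q_1)+c'B^2\Gamma .$$
Thus $Q_1\le3Q_0+2c'B^2\Gamma$.

Given the training set, the unselected $g_i$ are i.i.d. with mean $\bar g$ and second moment $v$. By the classical Bernstein inequality, with probability at least $1-\delta/2$,
$$Q_0\lesssim nv+B^2t,\qquad\Big|\sum_{s_i=0}g_i-n\bar g\Big|\lesssim\sqrt{nvt}+Bt .$$
Hence $Q_0+Q_1\lesssim nv+B^2\Gamma$. The conclusion for $g$ now yields $n|\widehat g-\bar g|\lesssim\sqrt{nv\Gamma}+B\Gamma$. ∎

### A.3 Proof of Theorem 1

**Lemma 12 (Analytic readouts).** *Let $r\le1/2$. For each $\kappa$, let $f_\kappa(z;\mu)$ be the $A_\kappa(z,\cdot)$-weighted average under $\mu$ of vectors $\psi_\kappa(z,z')$ in the unit ball of a real Hilbert space, with $f_\kappa=0$ if the weights vanish. Let $g(z;\mu)=\Psi_z(f_1,\dots,f_H)$. Suppose that, around every tuple of points of the unit ball, $\Psi_z$ extends holomorphically to complex perturbations of norm less than $4r$ in each argument, and that these change its value by at most $1$. Then $g$ is $(H,r,1)$-regular.*

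*Proof.* Take $E_\kappa=\mathcal Z$. Adding $\sum_ju_j\delta_{z_j}$ to $\mu$ changes $f_\kappa$ by
$$\frac{\sum_ja_j^\kappa u_j\,(\psi_\kappa(z,z_j)-f_\kappa)}{1+\sum_ja^\kappa_ju_j},$$
where $a_j^\kappa\le a_j$ is the ratio for head $\kappa$ in Definition 6(b). On $\Omega$, this expression is holomorphic and has norm less than $2r/(1-r)\le4r$. ∎

**Lemma 13 (Kaplan–Meier likelihood).** *Under $\mathbf A^{\rm grid}$, for every kernel, the loss $\lambda(\widehat h_{\mathbb K};z)$ is a $(2,1/16,\theta)$-regular score with values in $[0,\log(2mn)]$.*

*Proof.* Let $z=(x,(Y,D))$, and write $z'=(x',o')$. Define the unnormalized outcome measure
$$\nu=\int\mathbb K(x,x')\big[(1-\gamma)\delta_{o'}+\gamma\mathsf U\big]\,\mu(dz').$$
Put $\mathsf d_\ell=\nu\{(\ell,1)\}$, let $\mathsf r_\ell$ be the $\nu$-mass of outcomes with time at least $\ell$, and put $\mathsf c_\ell=\mathsf r_\ell-\mathsf d_\ell$. We use two heads:
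$$A_1=\mathbb K(x,x'),\qquad E_1=\{o'=(m,0)\},$$
$$A_2=\mathbb K(x,x')\Big[(1-\gamma)\mathbb 1\{o'=(Y,1)\}+\frac\gamma{2m}\Big],\qquad E_2=\mathcal Z .$$

Suppose first that $\nu\ne0$. Then $\mathsf r_1\ge\mathsf c_1\ge\mathsf r_2\ge\dots\ge\mathsf c_m>0$, and
$$\lambda=\sum_{\ell\le Y-D}\log\frac{\mathsf r_\ell}{\mathsf c_\ell}+D\log\frac{\mathsf r_Y}{\mathsf d_Y}. \tag{A.5}$$
Telescoping gives $e^{-\lambda}\ge\nu\{(Y,D)\}/\mathsf r_1\ge1/(2mn)$, which proves the stated range.

Adding $\sum_ju_j\delta_{z_j}$ with $u\in\Omega$ changes $\nu$ by a complex measure $\nu'$ that is linear in $u$. We mark the resulting changes in $\mathsf d,\mathsf r,\mathsf c$ by primes, and write $\|\nu'\|$ for the total variation norm. The two heads give
$$\|\nu'\|\le r\int_{E_1}A_1\,d\mu\le2r\,\mathsf c_m,\qquad|\mathsf d'_Y|\le r\,\mathsf d_Y .$$
Define $G$ by replacing each $\log\mathsf r_\ell$ in (A.5) with $\log\mathsf r_\ell+\log(1+\mathsf r_\ell'/\mathsf r_\ell)$, and likewise for $\mathsf c_\ell$ and $\mathsf d_Y$. All relative changes have modulus at most $2r\le1/2$, and on that disk $\log(1+\cdot)$ is holomorphic and $2$-Lipschitz. Moreover,
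$$\sum_\ell\Big|\frac{\mathsf r_\ell'}{\mathsf r_\ell}-\frac{\mathsf c_\ell'}{\mathsf c_\ell}\Big|\le\sum_\ell\frac{|\mathsf d'_\ell|}{\mathsf c_m}+\|\nu'\|\sum_\ell\Big(\frac1{\mathsf c_\ell}-\frac1{\mathsf r_\ell}\Big)\le\frac{2\|\nu'\|}{\mathsf c_m}\le4r .$$
So the sum in (A.5) changes by at most $8r$, and the last term by at most $6r$. The total is at most $14r\le1$.

If $\nu=0$, the range follows from the same calculation with $\mathsf U$ in place of $\nu$. Finiteness of the $a_j$ then forces all added points to have zero kernel weight, so $G$ can be taken constant. ∎

**The scores.** Fix a kernel.

*Case 2.* Let $g=\|\psi(O)-\widehat F_{\mathbb K}(X)\|^2-\|\psi(O)-F(X)\|^2$. Extend the squared norm bilinearly to complex vectors. A perturbation of norm less than $4r$ changes $g$ by at most $4r(4+4r)$, so Lemma 12 applies with $r=1/32$. Also $|g|\le4$ and $|g|\le4\|\widehat F_{\mathbb K}(X)-F(X)\|$. Hence $\bar g=\mathcal R(\mathbb K)$ and $v\le16\mathcal R(\mathbb K)$.

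*Case 1.* For any hazard $h$, the likelihood $e^{-\lambda(h;Z)}$ is the probability that $h$ assigns to $\{T=Y\}$ if $D=1$, and to $\{T>Y\}$ if $D=0$. Let $h^\circ(\cdot|x)$ be the hazard of the mixture that gives weight $1-\gamma$ to the true law of $T$ and weight $\gamma$ to the uniform law on $\{1,\dots,m+1\}$. Then
$$0\le\lambda(h^\circ;Z)\le B,\qquad 0\le\mathcal R(h^\circ)\le-\log(1-\gamma)\le2/n.$$
Let $g=\lambda(\widehat h_{\mathbb K};Z)-\lambda(h^\circ;Z)$. By Lemma 13, $g$ is regular and $|g|\le B$.

To bound $v$, take $h\in\{\widehat h_{\mathbb K},h^\circ\}$ and put $u=\lambda(h;Z)-\lambda(h^*;Z)\le B$. Then $e^{-u}$ is the likelihood ratio of two outcome laws that share the true censoring distribution, so $\mathbb E_Ze^{-u}\le1$. Since $u^2\le(2+B)(e^{-u}-1+u)$ for $u\le B$, we get $\mathbb E_Zu^2\le(2+B)\mathcal R(h)$. Thus $v\lesssim B(\mathcal R(\mathbb K)+1/n)$.

**Completing the proof.** In both cases $\widehat g=L(\mathbb K)-L_0$, where $L_0$ is the sample average of the subtracted term, and $|\bar g-\mathcal R(\mathbb K)|\le2/n$. Apply Theorem 7 at level $\delta e^{-V}$ to each kernel of a smallest net. With $\Delta_0=B(\log n)^5(V+\log(n/\delta))/n$, we obtain on the net
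$$|L(\mathbb K)-L_0-\mathcal R(\mathbb K)|\lesssim\sqrt{\mathcal R(\mathbb K)\Delta_0}+\Delta_0. \tag{A.6}$$

Now multiply the kernel values by factors in $[e^{-1/n},e^{1/n}]$. The weights change by a factor of at most $e^{2/n}$, so the Brier loss changes by $\mathcal O(1/n)$. Each term of (A.5) has the form $\log(1+y)$ with $y=\mathsf d_\ell/\mathsf c_\ell$ or $y=\mathsf c_Y/\mathsf d_Y$. By concavity, it also changes by a factor of at most $e^{2/n}$.

So $L$ and $\mathcal R$ change by $\mathcal O(B/n)$, and (A.6) extends to all of $\mathcal K$. The inequality of arithmetic and geometric means gives (3.1). Using (3.1) with $\varepsilon/3$, for $\widehat{\mathbb K}$ and for an arbitrary $\mathbb K\in\mathcal K$, gives (3.2). ∎

### A.4 Proof of Claim 2

**Grid.** Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli laws. The excess risk at $X=x$ is
$$\mathcal R_x=\sum_\ell\mathbb P(Y\ge\ell\mid x)\,\mathrm{kl}\big(h^*(\ell|x),\widehat h_{\mathbb K}(\ell|x)\big). \tag{A.7}$$
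We have $\mathbb P(Y\ge\ell\mid x)\ge\theta\,\mathbb P(T\ge\ell\mid x)$. By the chain rule, $\mathcal R_x$ is therefore at least $\theta$ times the divergence between the true and estimated laws of $T$. Pinsker's inequality finishes the proof.

**Continuous time.** Fix $x$, and write $F(x)=(F_0,F_1)$ and $\widehat F_{\mathbb K}(x)=(\widehat F_0,\widehat F_1)$. Put $R=1-F_0-F_1$ and $\widehat R=1-\widehat F_0-\widehat F_1$. Then
$$S(t)=\exp\Big(-\int_0^t\frac{dF_1}R\Big),\qquad\widehat S(t)=\prod_{u\le t}\Big(1-\frac{\widehat F_1(u)-\widehat F_1(u-)}{\widehat R(u-)}\Big).$$
Let $\epsilon=|\widehat F_0-F_0|+|\widehat F_1-F_1|$, so that $\epsilon(0)=0$ almost surely. Since $|\widehat S-S|\le1$, it suffices to show that $\int_0^1\epsilon^2\le k^{-2}$ implies $\int_0^1(\widehat S-S)^2\lesssim k^{-2}$ for all sufficiently large integers $k$.

Set $t_0=0$ and $\epsilon_0=0$. For $1\le i\le k$, choose $t_i\in((i-1)/k,i/k]$ at which $\epsilon^2$ is at most its average over that interval, and put $\epsilon_i=\epsilon(t_i)$. Then $\sum_i\epsilon_i^2\le1/k$ and $\sum_i\epsilon_i\le1$.

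The drops $\pi_i=\widehat R(t_{i-1})-\widehat R(t_i)$ satisfy $\pi_i\le2c_0/k+\epsilon_{i-1}+\epsilon_i$, so $\sum_i\pi_i^2\lesssim1/k$. For large $k$, we have $\widehat R\ge\theta/2$ on $[0,t_k]$ and $\pi_i\le\theta/4$. Expanding the logarithms gives
$$\log\frac{\widehat S(t_{i-1})}{\widehat S(t_i)}=\frac{\widehat F_1(t_i)-\widehat F_1(t_{i-1})}{R(t_{i-1})}+\mathcal O(\pi_i^2+\pi_i\epsilon_{i-1}).$$
The same identity holds for $S$ and $F_1$, with remainder $\mathcal O(k^{-2})$. All remainders sum to $\mathcal O(1/k)$.

Subtract the two identities and sum by parts over $i\le j$. Since $1/R$ is Lipschitz,
$$|\widehat S(t_j)-S(t_j)|\le|\log\widehat S(t_j)-\log S(t_j)|\lesssim\epsilon_j+\frac1k\sum_i\epsilon_i+\frac1k\lesssim\epsilon_j+\frac1k .$$

Finally, let $t\in[t_j,t_{j+1}]$, with $t_{k+1}=1$. The product formula gives $\widehat S(t_j)\widehat R(t)/\widehat R(t_j)\le\widehat S(t)\le\widehat S(t_j)$. As $R$ and $S$ are Lipschitz, it follows that $|\widehat S(t)-S(t)|\lesssim\epsilon_j+\epsilon(t)+1/k$. Squaring and integrating proves the claim, because each interval has length at most $2/k$. ∎

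### A.5 Proof of Theorem 3

By Theorem 1 with $\varepsilon=1$ and $\delta=1/n$, together with Claim 2 and $\mathcal E\le1$, it suffices to bound $\mathbb E\,\mathcal R(\mathbb K)$ for one fixed $b$-local kernel.

**A pointwise bound.** Condition on $X=x$ and on the training features, and suppose that the weights $w_j=w_j(x)$ do not all vanish. For the Brier risk, the bias–variance decomposition gives
$$\mathbb E\|\widehat F_{\mathbb K}(x)-F(x)\|^2\le\max_jw_j+\sum_jw_j\,\mathrm{dist}(x,X_j)^2 .$$
For the likelihood risk, we show that
$$\mathbb E\,\mathcal R_x\lesssim\frac B\theta\Big(m\max_jw_j+\sum_jw_j\,\mathrm{dist}(x,X_j)^2+\frac1n\Big). \tag{A.8}$$

Let $\nu^{\rm emp}=\sum_jw_j\delta_{O_j}$, with mean $\bar\nu$. Let $\widetilde\nu$ be the outcome law when $T\sim\mathbb P_{T|x}$ and, independently, $C\sim\sum_jw_j\mathbb P_{C|X_j}$. Write $\mathrm{Hel}^2(\nu,\nu')=\sum_o(\sqrt{\nu\{o\}}-\sqrt{\nu'\{o\}})^2$. Then:

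- $\mathrm{Hel}^2(\widehat\nu_x,\nu^{\rm emp})\le2/n$;
- $\mathbb E\,\mathrm{Hel}^2(\nu^{\rm emp},\bar\nu)\le\sum_o\mathrm{Var}(\nu^{\rm emp}\{o\})/\bar\nu\{o\}\le2m\max_jw_j$;
- $\mathrm{Hel}^2(\bar\nu,\widetilde\nu)\le\sum_jw_j\,\mathrm{dist}(x,X_j)^2$, by joint convexity and data processing.

We have $\widetilde\nu/\widehat\nu_x\le e^B$, and $y\log y-y+1\lesssim B(\sqrt y-1)^2$ on $[0,e^B]$. Thus $\mathrm{KL}(\widetilde\nu\|\widehat\nu_x)\lesssim B\,\mathrm{Hel}^2(\widetilde\nu,\widehat\nu_x)$.

Now reveal an outcome by asking, at each time step, first about death and then about censoring. Apply the chain rule and keep only the death terms. Under $\widetilde\nu$, the hazard is exactly $h^*(\cdot|x)$, and the probability of being at risk at step $\ell$ is at least $\theta\,\mathbb P(Y\ge\ell\mid x)$. By (A.7), $\mathrm{KL}(\widetilde\nu\|\widehat\nu_x)\ge\theta\mathcal R_x$. The triangle inequality for $\mathrm{Hel}$ now gives (A.8).

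**Averaging over the features.** Partition $\mathcal X$ into $k\le c_0b^{-d'}$ cells on each of which $\phi^*$ has diameter at most $b$. Let $n(X)$ be the number of training points in the cell of $X$. The bound $\mathbb E[1/(1+\mathrm{Bin}(n,\pi))]\le1/(n\pi)$ gives $\mathbb E[1/(1+n(X))]\le k/n$.

In particular, $\mathbb P(n(X)=0)\le k/n$, and on this event the pointwise risk is at most $B$. When $n(X)\ge1$, locality gives $\max_jw_j\le2c_1/(1+n(X))$. It also shows that the points whose $\phi^*$-distance from $X$ is at least $c_1b\sqrt{\log n}$ have total weight at most $c_1/n$. Since $\mathrm{dist}\le2$,
$$\sum_jw_j\,\mathrm{dist}(X,X_j)^2\lesssim(b^2\log n)^\alpha+1/n.$$
Hence $\mathbb E\,\mathcal R(\mathbb K)\lesssim B\big(mk/n+(b^2\log n)^\alpha\big)$, with $m$ replaced by $1$ for the Brier risk. ∎

### A.6 Proofs of Corollary 4 and Claim 5

**Upper bound in Corollary 4.** Let $b=n^{-1/(2\alpha+\bar d)}$. We use two facts from Schmidt-Hieber (2020, Theorem 5 and Lemma 5) about ReLU networks with parameters in $[-1,1]$.

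- An $s$-Hölder function on $[0,1]^{p^*}$ is approximated uniformly within $\mathcal O(k^{-s/p^*})$ by a network of depth $\mathcal O(\log k)$ and width $\mathcal O(k)$ with $\mathcal O(k\log k)$ nonzero parameters.
- The networks of this size have a uniform $\eta$-cover of log-cardinality $\mathcal O\big(k\log k\,(\log^2k+\log(1/\eta))\big)$.

Take $k$ to be a large multiple of $b^{-p^*/s}$. Let $\phi$ consist of $d'$ such networks on $[0,1]^p$, with outputs clipped to $[0,1]$, and use the kernels $\exp(-\|\phi(x)-\phi(x')\|^2/b^2)$. This class contains a $b$-local kernel. A cover with $\eta$ a small multiple of $b^2/n$ yields a net, so $V=\widetilde{\mathcal O}(b^{-p^*/s})$. Theorem 3 gives the result.

**Lower bounds.** We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. If sample laws are indexed by a binary cube and neighboring laws have Kullback–Leibler divergence $\mathcal O(1)$, then every estimator, at some vertex, misses a constant fraction of the coordinates in expectation.

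For Corollary 4, let $X$ be uniform, and let $C$ be uniform on $[2,3]$. Let $\mathbb P(T\le t\mid x)=t(1+f(x))/4$ on $[0,1]$, with the remaining mass uniform on $[1,2]$. Here $0\le f\le1$ is a sum of disjoint bumps of height of order $b^\alpha$, each of which can be switched on or off. There are order $b^{-\bar d}$ bumps, chosen as follows.

- If $\bar d=d'$, let $\phi^*$ select $d'$ features, and use $\alpha$-Hölder bumps of width $b$ in these features.
- If $\bar d=p^*/s$, let $\phi^*_1$ be a sum of smooth bumps of height $b$ and width $b^{1/s}$ in $p^*$ features. Let the other coordinates vanish, and put $f=(\phi_1^*)^\alpha$.

In both cases the assumptions hold. Switching one bump changes the sample law by divergence $\lesssim nb^{2\alpha+\bar d}=1$, and changes $S$ by squared distance $\gtrsim b^{2\alpha+\bar d}$ on the support of that bump. Assouad's lemma gives error $\gtrsim b^{2\alpha}$. ∎

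For Claim 5, let $X$ be uniform on $\{1,\dots,k\}$. For $\omega\in\{\pm1\}^k$, put
$$h^*(1|x)=\tfrac12+\tfrac18\,\omega_x\sqrt{k/n},\qquad\mathbb K_\omega(x,x')=\mathbb 1\{\omega_x=\omega_{x'}\}.$$
The argument of Section A.5, with at most two cells and no bias, gives $\mathbb E\,\mathcal R_{\rm NLL}(\mathbb K_\omega)\lesssim(\log n)/n$ under the law indexed by $\omega$. Flipping one sign changes the sample law by divergence $\mathcal O(1)$. By Assouad's lemma, every hazard estimator has mean squared error $\gtrsim k/n$ for some $\omega$. Pinsker's inequality transfers this bound to the excess risk. ∎

## References

R. Beran. Nonparametric regression with randomly censored survival data. Technical report, University of California, Berkeley, 1981.

K. Berman, H. Halpern, V. Kaftal, and G. Weiss. Matrix norm inequalities and the relative Dixmier property. *Integral Equations and Operator Theory*, 1988.

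J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 1987.

O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *Conference on Learning Theory*, 2020.

A. Celisse and T. Mary-Huard. Theoretical analysis of cross-validation for estimating the risk of the k-nearest neighbor classifier. *Journal of Machine Learning Research*, 2018.

G. H. Chen. Deep kernel survival analysis and subject-specific survival time prediction intervals. *Machine Learning for Healthcare*, 2020.

G. H. Chen. Survival kernets: Scalable and interpretable deep kernel survival analysis with an accuracy guarantee. *Journal of Machine Learning Research*, 2024.

D. Conn and G. Li. An oracle property of the Nadaraya–Watson kernel estimator for high-dimensional nonparametric regression. *Scandinavian Journal of Statistics*, 2019.

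L. Devroye and T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory*, 1979.

A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probability Theory and Related Fields*, 2020.

M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. *Foundations of Computer Science*, 2017.

W. Härdle and J. S. Marron. Optimal bandwidth selection in nonparametric regression function estimation. *Annals of Statistics*, 1985.

Y. Klochkov and N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate O(1/n). *Advances in Neural Information Processing Systems*, 2021.

M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

A. Munch and T. A. Gerds. The joint survival super learner: A super learner for right-censored data. arXiv:2405.17259, 2024.

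T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

W. H. Rogers and T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, 1978.

J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, 2020.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 1995.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

K. Q. Weinberger and G. Tesauro. Metric learning for kernel regression. *Artificial Intelligence and Statistics*, 2007.
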